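\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Proof of the Finite Sample Complexity of\\ Sequential Monte Carlo on Multimodal Target Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mathews and Schmidler on the complexity of sequential Monte Carlo (SMC) with Markov kernels that mix only \emph{locally}, within the elements of a partition. The original argument couples the particles to idealized ones and controls a sequence of concentration events by induction. We bound the mean absolute error by one telescoping sum, using only the Cauchy--Schwarz inequality and the definition of the mixing time. The same argument gives a stronger result: the required number of particles is linear, instead of quadratic, in the density ratio bound and in the inverse of the smallest mode probability, and it has no logarithmic factor.
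\end{abstract}

\section{Introduction}

Sequential Monte Carlo samplers \cite{chopin,ddj} estimate expectations under a distribution $\pi$ by carrying a population of particles through intermediate distributions $\mu_0,\ldots,\mu_V=\pi$. At each stage the particles are resampled according to importance weights and then moved by a Markov kernel. The method is appealing for multimodal targets because resampling can transfer mass between modes that the kernel is unable to connect. One therefore expects mixing within each mode to be enough.

Several results make this precise. Eberle and Marinelli \cite{eberle} and Schweizer \cite{schweizer_mm} bound the mean squared error through stability estimates for Feynman--Kac propagators, which they obtain from local functional inequalities. Paulin, Jasra and Thiery \cite{paulin} bound the asymptotic variance. Mathews and Schmidler \cite{ms}, extending a coupling method of Marion, Mathews and Schmidler \cite{mms}, give a finite sample bound whose only quantitative assumption on the kernels is a local total variation mixing time from a warm start. Later work allows movement between modes but asks more of the kernels. Lee and Santana-Gijzen \cite{lee} assume log-Sobolev inequalities for the mixture components. Han, Iyer and Slep\v{c}ev \cite{han} treat Langevin diffusions, and also a model that samples exactly within each mode. These results do not contain the theorem of \cite{ms}, and the coupling argument is the only earlier proof of it that we know.

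Here we prove that theorem, with its original hypotheses and constants, from three short lemmas. The idea is to choose test functions as if mixing within each mode were perfect, and to measure the cost of this choice in $L^1$. Such test functions are explicit. Their cost is a first moment of the weighted particle measure, and first moments of that measure are known exactly. Nothing about the particle system has to be shown to hold with high probability at intermediate steps.

The ingredients have a history. The weighted particle measure, its unbiasedness and its decomposition into one-step errors are standard \cite{dmm,delmoral}. The final passage to the ordinary empirical measure follows Schweizer \cite{schweizer,schweizer_mm}. Our test functions are built from the propagator of his tree model \cite[Lemma~3.1]{schweizer_mm}, in which modes are collapsed to points. Golowich et al.\ \cite{golowich} obtain a bound of the same form as our sampling term, stated through the exact propagator. Working with an approximate solution of a backward recursion and paying for the residual is familiar from dynamic programming; see \cite{zhu} for a use in SMC. Lemma~\ref{lem:mixing} is a version of the classical covariance inequality for strongly mixing variables \cite{ibragimov}. What we add is the way these are combined, which makes the warm-start mixing time sufficient.

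Section~\ref{sec:setup} fixes the algorithm and notation, and Section~\ref{sec:approach} derives the telescoping identity. Section~\ref{sec:results} states and proves the theorems. Section~\ref{sec:applications} records two consequences, Section~\ref{sec:compare} compares the two proofs, and Section~\ref{sec:conclusion} notes what is left open. Statements from \cite{ms} refer to its arXiv version of August 2022.

\section{Problem Setup}\label{sec:setup}

Let $A_1,\ldots,A_p$ be a measurable partition of a state space $\mathcal{X}$. All functions below are measurable. We write $\nu(h)=\int h\,d\nu$ and $\nu_{|A}=\nu(\,\cdot\cap A)/\nu(A)$. Total variation distance is $\|\nu-\nu'\|_{\TV}=\sup_B|\nu(B)-\nu'(B)|$, so that $|\nu(h)-\nu'(h)|\le 2\|h\|_\infty\|\nu-\nu'\|_{\TV}$.

\subsection{Sequential Monte Carlo}

Let $V\ge1$, and let $\mu_0,\ldots,\mu_V=\pi$ be distributions with densities $q_v/z_v$, where $z_v$ is a normalizing constant. Put $w_v=q_v/q_{v-1}$, $W=\max_v\sup_x w_v(x)$ and $Z=\max_v z_{v-1}/z_v$.

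\begin{assumption}\label{ass}
For $v=1,\ldots,V$, the density $G_v=(z_{v-1}/z_v)\,w_v$ of $\mu_v$ with respect to $\mu_{v-1}$ satisfies $G_v\le ZW<\infty$.
\end{assumption}

In particular $ZW\ge1$, and for bounded $h$,
\begin{equation}\label{eq:change}
\mu_{v-1}(G_vh)=\mu_v(h).
\end{equation}
Let $\mu^\star=\min_{v,j}\mu_v(A_j)>0$, and abbreviate
\[
\Lambda=ZW/\mu^\star\ \ge\ 1 .
\]

Let $K_{v|A_j}$ be the kernel on $A_j$ obtained from a $\mu_v$-invariant kernel $K_v$ by rejecting every move out of $A_j$. As in \cite{ms}, it is part of the setup that $K_{v|A_j}$ leaves $\mu_{v|A_j}$ invariant; this is automatic when $K_v$ is reversible. Given a number of steps $t$, define
\[
T_v(x,\cdot)=K_{v|A_j}^{\,t}(x,\cdot)\qquad\text{for }x\in A_j .
\]
Then $\mu_vT_v=\mu_v$. The algorithm has two parts.
\begin{enumerate}
\item Sample $X_0^1,\ldots,X_0^N$ independently from $\mu_0$.
\item For $v=1,\ldots,V$, and independently for each $i=1,\ldots,N$: choose an index $k$ with probability proportional to $w_v(X_{v-1}^k)$, and sample $X_v^i$ from $T_v(X_{v-1}^k,\cdot)$.
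\end{enumerate}
If all weights vanish at step $v$, any convention will do; for definiteness, sample the $X_v^i$ independently from $\mu_v$. The estimator of $\pi(f)$ is $\hat f=N^{-1}\sum_{i=1}^N f(X_V^i)$.

\subsection{Mixing times}

A distribution $\nu$ is \emph{$M$-warm} for $\mu$ if $\nu(B)\le M\mu(B)$ for all measurable $B$. The local mixing time is
\begin{equation}\label{eq:tau}
\tau_{v,j}(\delta,M)=\min\Big\{s:\ \big\|\nu K_{v|A_j}^{\,s}-\mu_{v|A_j}\big\|_{\TV}\le\delta\ \text{ for all $\nu$ that are $M$-warm for }\mu_{v|A_j}\Big\}.
\end{equation}
We write $\tau(\delta,M)$ for its maximum over $1\le v\le V$ and $1\le j\le p$. This is nonincreasing in $\delta$ and nondecreasing in $M$. By invariance, the distance in \eqref{eq:tau} is nonincreasing in $s$, so the inequality there holds for every $s\ge\tau(\delta,M)$.

\subsection{Weighted empirical measures}

Let $\eta_v$ be the empirical distribution of $X_v^1,\ldots,X_v^N$. Let $\F_v$ be the $\sigma$-field generated by the particles at steps $0,\ldots,v$, with $\F_{-1}$ trivial. Define
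\[
L_v=\prod_{k=1}^{v}\eta_{k-1}(G_k),\qquad \gamma_v=L_v\,\eta_v,
\]
with $L_0=1$. Note that $L_v$ is bounded and $\F_{v-1}$-measurable.

Given $\F_{v-1}$, the particles $X_v^i$ are independent with a common law $\Phi_v$. Here $\Phi_0=\mu_0$, and $\Phi_v(h)=\eta_{v-1}(G_vT_vh)/\eta_{v-1}(G_v)$ for $v\ge1$ when the denominator is positive. The measure $\bar\gamma_v=L_v\Phi_v$ therefore satisfies
\begin{equation}\label{eq:bar}
\bar\gamma_0=\mu_0,\qquad \bar\gamma_v(h)=\gamma_{v-1}(G_vT_vh)\quad(v\ge1).
\end{equation}
This also holds when $\eta_{v-1}(G_v)=0$, since both sides are then zero.

\section{Approach}\label{sec:approach}

Fix $f$ with $|f|\le1$. The usual analysis transports $f$ backwards through the operators $h\mapsto G_vT_vh$ and must then bound their compositions. We replace $T_v$ by the kernel that mixes perfectly within each element of the partition,
\[
\Pi_vh=\sum_{j=1}^p\mu_{v|A_j}(h)\,\1_{A_j},
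\]
and define
\[
g_V=f,\qquad g_{v-1}=G_v\,\Pi_vg_v\quad(v=V,\ldots,1).
\]
By \eqref{eq:change}, $\mu_{v-1}(g_{v-1})=\mu_v(g_v)$, so $\bar\gamma_0(g_0)=\pi(f)$. By \eqref{eq:bar},
\[
\bar\gamma_v(g_v)-\gamma_{v-1}(g_{v-1})=\gamma_{v-1}(G_vr_v),\qquad\text{where } r_v=T_vg_v-\Pi_vg_v .
\]
Summing over $v$ gives
\begin{equation}\label{eq:telescope}
\gamma_V(f)-\pi(f)=\sum_{v=0}^{V}\big[\gamma_v(g_v)-\bar\gamma_v(g_v)\big]+\sum_{v=1}^{V}\gamma_{v-1}(G_vr_v).
\end{equation}
The first sum is the error from using finitely many particles, and the second is the error from imperfect local mixing. We will bound each term in $L^1$ and add.

\section{Results}\label{sec:results}

The result to be proved is Theorem~1 of \cite{ms}.

\begin{theorem}[Mathews and Schmidler]\label{thm:ms}
Let Assumption~\ref{ass} hold, let $|f|\le1$, and let $0<\epsilon<1/2$. If
\begin{enumerate}
\item $\displaystyle N>\frac1{\epsilon^2}\max\Big\{3456\Big(\frac{VWZ}{\mu^\star}\Big)^2\log\frac{64Vp}{\mu^\star},\ \ p^2\log(1024p^2)\Big\}$, and
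\item $\displaystyle t>\tau\Big(\frac{\mu^\star}{16NV},\,7\Big)$,
\end{enumerate}
then
\[
\mathbb{P}\left(\Big|\hat f-\frac{1+\epsilon^2/16}{1-\epsilon^2/16}\,\pi(f)\Big|\le\epsilon\right)\ge\frac34 .
\]
\end{theorem}

We deduce it from the following bound, which holds for every $N$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $|f|\le1$, and let $t\ge\tau(\delta,2)$ for some $\delta>0$. Then
\begin{equation}\label{eq:main}
\E\big|\hat f-\pi(f)\big|\le 2(V+1)\sqrt{\Lambda/N}+8V\Lambda\delta .
\end{equation}
In particular, for any $\epsilon>0$, we have $\mathbb{P}(|\hat f-\pi(f)|\le\epsilon)\ge3/4$ whenever
\begin{equation}\label{eq:suff}
N\ge\frac{1024\,V^2\Lambda}{\epsilon^2}\qquad\text{and}\qquad t\ge\tau\Big(\frac{\epsilon}{64V\Lambda},\,2\Big).
\end{equation}
\end{theorem}

\subsection{One-Step Bounds}

The first lemma is the only one that involves the particles.

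\begin{lemma}\label{lem:sampling}
For bounded $h$ and $0\le v\le V$,
\[
\E\gamma_v(h)=\E\bar\gamma_v(h)=\mu_v(h)
\qquad\text{and}\qquad
\E\big|\gamma_v(h)-\bar\gamma_v(h)\big|\le\sqrt{\mu_v(h^2)/N}.
\]
\end{lemma}

\begin{proof}
Given $\F_{v-1}$, the variable $\gamma_v(h)$ is $L_v$ times an average of $N$ independent, identically distributed terms. Its conditional mean is $\bar\gamma_v(h)$, and its conditional variance is at most
\[
L_v^2\,\Phi_v(h^2)/N=\bar\gamma_v(1)\,\bar\gamma_v(h^2)/N .
\]
The first claim is now clear for $v=0$. For $v\ge1$, induction together with \eqref{eq:bar} and \eqref{eq:change} gives
\[
\E\gamma_v(h)=\E\bar\gamma_v(h)=\mu_{v-1}(G_vT_vh)=\mu_v(T_vh)=\mu_v(h).
\]
For the second claim, apply Cauchy--Schwarz, first conditionally and then unconditionally:
\[
\E\big|\gamma_v(h)-\bar\gamma_v(h)\big|
\le\E\sqrt{\bar\gamma_v(1)\,\bar\gamma_v(h^2)/N}
\le\sqrt{\E\bar\gamma_v(1)\,\E\bar\gamma_v(h^2)/N}
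=\sqrt{\mu_v(h^2)/N}.\qedhere
\]
\end{proof}

The second lemma is the only one that involves the mixing time.

\begin{lemma}\label{lem:mixing}
If $t\ge\tau(\delta,2)$, then $\mu_v(|T_vh-\Pi_vh|)\le4\delta\|h\|_\infty$ for bounded $h$ and $1\le v\le V$.
\end{lemma}

\begin{proof}
Fix $j$, let $\nu=\mu_{v|A_j}$, and let $r=T_vh-\Pi_vh$. On $A_j$ we have $r=T_vh-\nu(h)$, so $\nu(r)=0$ by invariance. Hence the integral of $r$ over each of $\{r\ge0\}$ and $\{r<0\}$ has absolute value $\nu(|r|)/2$. One of these sets, say $S$, has $\nu(S)\ge1/2$, so $\nu_{|S}$ is $2$-warm for $\nu$. Therefore
\[
\nu(|r|)=2\,\nu(S)\,\big|\nu_{|S}(r)\big|\le2\,\big|(\nu_{|S}T_v)(h)-\nu(h)\big|\le4\delta\|h\|_\infty .
\]
Multiply by $\mu_v(A_j)$ and sum over $j$.
\end{proof}

The third shows that the test functions do not grow with the number of steps.

\begin{lemma}\label{lem:test}
For $0\le v\le V$, we have $\|g_v\|_\infty\le\Lambda$ and $\mu_v(g_v^2)\le\Lambda$.
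\end{lemma}

\begin{proof}
Both bounds hold for $g_V=f$. By \eqref{eq:change}, $\mu_{v-1}(g_{v-1}\1_{A_j})=\mu_v(g_v\1_{A_j})$ for every $v\ge 1$, so all these integrals equal $\pi(f\1_{A_j})$. Thus
\[
g_{v-1}=G_v\,\frac{\pi(f\1_{A_j})}{\mu_v(A_j)}\qquad\text{on }A_j .
\]
This gives $\|g_{v-1}\|_\infty\le\Lambda$ and $\mu_{v-1}(|g_{v-1}|)=\sum_j|\pi(f\1_{A_j})|\le1$. The product of these two bounds is a bound on $\mu_{v-1}(g_{v-1}^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:sampling} and~\ref{lem:test}, each term in the first sum of \eqref{eq:telescope} has mean absolute value at most $\sqrt{\Lambda/N}$. For the second sum, $\gamma_{v-1}$ is a nonnegative measure and $r_v$ is not random. Hence Lemma~\ref{lem:sampling}, equation \eqref{eq:change}, and Lemmas~\ref{lem:mixing} and~\ref{lem:test} give
\begin{equation}\label{eq:key}
\E\big|\gamma_{v-1}(G_vr_v)\big|\le\E\gamma_{v-1}(G_v|r_v|)=\mu_v(|r_v|)\le4\Lambda\delta .
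\end{equation}
Consequently, for every $f$ with $|f|\le1$,
\begin{equation}\label{eq:weighted}
\E\big|\gamma_V(f)-\pi(f)\big|\le(V+1)\sqrt{\Lambda/N}+4V\Lambda\delta .
\end{equation}
Since $\gamma_V(f)=\gamma_V(1)\hat f$ and $|\hat f|\le1$,
\[
\big|\hat f-\pi(f)\big|\le\big|\gamma_V(1)-1\big|+\big|\gamma_V(f)-\pi(f)\big| .
\]
Applying \eqref{eq:weighted} to $1$ and to $f$ proves \eqref{eq:main}. Under \eqref{eq:suff}, with $\delta=\epsilon/(64V\Lambda)$, each term on the right of \eqref{eq:main} is at most $\epsilon/8$. Markov's inequality gives the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:ms}}

Since $\log(64Vp/\mu^\star)>4$ and $\Lambda\ge1$, the first hypothesis gives $N\ge4096\,V^2\Lambda/\epsilon^2$. In particular $N\ge8ZW/\epsilon$, which is equivalent to $\mu^\star/(16NV)\le\epsilon/(128V\Lambda)$. The second hypothesis then gives $t\ge\tau(\epsilon/(128V\Lambda),2)$. So \eqref{eq:suff} holds with $\epsilon/2$ in place of $\epsilon$, and $|\hat f-\pi(f)|\le\epsilon/2$ with probability at least $3/4$. Finally,
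\[
\Big|\frac{1+\epsilon^2/16}{1-\epsilon^2/16}\,\pi(f)-\pi(f)\Big|\le\frac{2\epsilon^2}{16-\epsilon^2}\le\frac\epsilon2,
\]
and the triangle inequality completes the proof.\qed

\section{Applications}\label{sec:applications}

The conditions \eqref{eq:suff} are weaker than those of Theorem~\ref{thm:ms}, so every application of that theorem carries over with fewer particles. For example, consider the mean field Ising model $\pi(x)\propto\exp\{\alpha(\sum_ix_i)^2/(2d)\}$ on $\{-1,1\}^d$, with $d$ odd. Following \cite{ms}, take $V=d$ and $\mu_v\propto\pi^{v/d}$, and partition by the sign of $\sum_ix_i$. Symmetry gives $\mu^\star=1/2$. Each $w_v$ lies between $1$ and $e^{\alpha/2}$, so $ZW\le e^{|\alpha|/2}$. Thus $N\ge2048\,e^{|\alpha|/2}d^2/\epsilon^2$ suffices, with $t$ as in \eqref{eq:suff}. This removes a factor of $\log d$.

The proof also covers the usual estimator $\hat z_V=z_0\prod_{v=1}^V\eta_{v-1}(w_v)$ of the normalizing constant. Since $\hat z_V/z_V=\gamma_V(1)$, the right side of \eqref{eq:weighted} bounds $\E|\hat z_V/z_V-1|$.

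\section{Comparing the Two Proofs}\label{sec:compare}

The proof in \cite{ms} has eleven lemmas. It constructs a second, coupled particle system and defines concentration events for every mode at every step. It then shows that, on these events, the mode probabilities stay accurate and the resampled particles are locally warm. Warmness makes the next coupling succeed, the coupling gives the next concentration event, and an induction closes the loop.

In the present proof, the single line \eqref{eq:key} takes the place of that loop. We never need the law of a particle to be warm, because after weighting by $L_v$ it is exactly $\mu_v$. The mixing time is applied only to the deterministic distribution $\nu_{|S}$ in Lemma~\ref{lem:mixing}.

This also settles a point about the hypothesis. The coupling in the appendix of \cite{ms} is built separately from each starting point. Writing $K$ for the restricted kernel and $\mu$ for its invariant law, that coupling fails with probability $\int\|K^t(x,\cdot)-\mu\|_{\TV}\,\nu(dx)$. This can exceed the distance $\|\nu K^t-\mu\|_{\TV}$ that \eqref{eq:tau} controls. Le Fay, Chopin and Vihola \cite{lefay} distinguish the two corresponding mixing times, and state the results of \cite{mms} using the larger one. Our argument uses only \eqref{eq:tau}, so Theorem~\ref{thm:ms} holds with the mixing time as originally defined.

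\section{Conclusion}\label{sec:conclusion}

The local mixing theorem for SMC follows from the identity \eqref{eq:telescope} and first moment bounds on its terms. This lowers the particle requirement from order $V^2\Lambda^2\epsilon^{-2}\log(Vp/\mu^\star)$ to order $V^2\Lambda\epsilon^{-2}$, and makes the required mixing accuracy independent of $N$.

Two limitations remain. First, the dependence on $V$ is still quadratic, because we add the sampling errors by the triangle inequality. Linear dependence is available under stronger mixing assumptions \cite{schweizer_mm,lee}. Second, a bound on the mean error gives only polynomial tails for a single run, although the median of $O(\log(1/\beta))$ independent runs reduces the failure probability to $\beta$.

\begin{thebibliography}{99}

\bibitem{chopin}
N.~Chopin. A sequential particle filter method for static models. \emph{Biometrika} 89 (2002), 539--551.

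\bibitem{delmoral}
P.~Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem{ddj}
P.~Del Moral, A.~Doucet and A.~Jasra. Sequential Monte Carlo samplers. \emph{J. R. Stat. Soc. Ser. B} 68 (2006), 411--436.

\bibitem{dmm}
P.~Del Moral and L.~Miclo. Branching and interacting particle systems approximations of Feynman--Kac formulae with applications to non-linear filtering. \emph{S\'eminaire de Probabilit\'es XXXIV}, Lecture Notes in Math. 1729 (2000), 1--145.

\bibitem{eberle}
A.~Eberle and C.~Marinelli. Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. \emph{Probab. Theory Related Fields} 155 (2013), 665--701.

\bibitem{golowich}
N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J.~Foster and A.~Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887 (2026).

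\bibitem{han}
R.~Han, G.~Iyer and D.~Slep\v{c}ev. Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo. arXiv:2508.02763 (2025).

\bibitem{ibragimov}
I.~A.~Ibragimov. Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7 (1962), 349--382.

\bibitem{lefay}
Y.~Le Fay, N.~Chopin and M.~Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352 (2026).

\bibitem{lee}
H.~Lee and M.~Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553 (2024).

\bibitem{mms}
J.~Marion, J.~Mathews and S.~C.~Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. \emph{Ann. Statist.} 51(3) (2023). arXiv:1803.09365.

\bibitem{ms}
J.~Mathews and S.~C.~Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. \emph{Ann. Appl. Probab.} 34 (2024), 1199--1223. arXiv:2208.06672.

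\bibitem{paulin}
D.~Paulin, A.~Jasra and A.~Thiery. Error bounds for sequential Monte Carlo samplers for multimodal distributions. \emph{Bernoulli} 25 (2019), 310--340.

\bibitem{schweizer}
N.~Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac propagators. arXiv:1204.2382 (2012).

\bibitem{schweizer_mm}
N.~Schweizer. Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. arXiv:1205.6733 (2012).

\bibitem{zhu}
Y.~Zhu and Y.~Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381 (2026).

\end{thebibliography}

\end{document}
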